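\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\mrank}{\mathit{mrank}}
\newcommand{\wrank}{\mathit{wrank}}

\title{A Short Proof of Lattice-Linearity for Constrained,\\
Superstable and Strongly Stable Marriage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garg (2022) used lattice-linear predicates to solve three problems on $n$ men
and $n$ women with complete preference lists: (a) constrained stable marriage,
(b) superstable marriage, and (c) strongly stable marriage. We give one short
proof for all three. Feasibility in (a) is a list of implications between
proposals. Lattice-linearity and the correctness of asynchronous algorithms
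follow directly from this form. Problems (b) and (c) become instances of the
same implications when a man goes through each of his ties several times. In
particular, strong stability needs no Hall's theorem, critical sets or
augmenting paths. With $c$ constraints of the form ``one proposal requires
another'' (stated on regrets when there are ties), the distributed algorithm
sends $O(n^2+c)$ messages for (a) and (b) and $O(n^3+c)$ messages for (c),
each of $O(\log n)$ bits.
\end{abstract}

\section{Introduction}

A predicate on vectors is lattice-linear if, whenever it is false, some
coordinate must increase before it can become true \cite{CG98}. The
Lattice-Linear Predicate (LLP) algorithm \cite{Garg20} finds the least solution
by increasing such coordinates in parallel. In the stable marriage problem
\cite{GS62}, a coordinate counts the proposals made by one man.

The main theorem of Garg's paper \cite{Garg22} states that stable marriage is
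lattice-linear even under \emph{external constraints}, which make some
proposals prerequisites of others. The theorem yields a parallel algorithm for
the man-optimal constrained stable marriage, and a separate argument yields an
asynchronous distributed one. The paper then obtains parallel algorithms and
sublattice theorems for superstable and strongly stable marriage with ties. For
strong stability it relies on Irving's proof \cite{Irving94}. We prove the main
theorem and these companion results together, in the setting of \cite{Garg22}:
there are $n$ men and $n$ women, and all lists are complete.

Our proof rests on two observations. First, stability says that \emph{of two
proposals made to the same woman, the worse one is followed by another
proposal}. This is an implication whose conclusion is a single proposal, and so
is an external constraint. Second, ties can be absorbed into the constraints.
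A man goes through each tie in several rounds, and in certain rounds he may
propose but may not stop.

We compare this with the shortest proofs known to us. For the main theorem,
\cite{Garg22} separately treats inconsistent states, non-matchings and blocking
pairs. The preprint of \cite{Garg20} has a shorter proof, also in three cases.
Our proof is the argument of its last case, in a form that covers the other
two. For that statement alone the saving is modest, but the new form removes
most of the remaining work. The distributed algorithm needs no separate
stability argument, no count of successful proposals and no FIFO channels.
Superstability reduces to reading off a definition. The largest saving is for
strong stability. Irving \cite{Irving94} computes maximum matchings and critical
sets, and shows that no deleted pair lies in a strongly stable matching.
Kamiyama's unified treatment of the two notions \cite{Kam24}, which also allows
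incomplete lists, uses the same tools. We use one run of deferred acceptance
and a count. The lattice theorems of Spieker \cite{Spieker95} and Manlove
\cite{Manlove02}, for complete lists, then need no proofs of their own.

Several ingredients are borrowed. The implications are Horn clauses, and our
algorithms are forward chaining \cite{DG84}. Stable marriage is treated as a
fixed point problem in \cite{Adachi00}, with stale reads in \cite{GG26}, and as
constraint propagation in \cite{GIMPS01}. Partially ordered preferences with
forbidden pairs appear in \cite{FIM07}. Repeating a proposal with higher
priority is an idea of Kir\'aly \cite{Kiraly11}, and replacing a pair by several
copies is a standard device for weak stability \cite{Csaji23}. Closest to
Section~\ref{sec:strong} is Kavitha's result that deferred acceptance with $n$
priority levels finds a maximum matching \cite{Kav14}; our count reproves the
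case that we need. What we add is the use of these levels inside each tie,
between two rounds in which stopping is prohibited. To our knowledge, the
resulting reduction of strong stability to strict preferences is new.

\section{Background: Lattice-Linear Predicates}

Let $B$ be a predicate on a finite product of $n$ chains, ordered
componentwise.

\begin{definition}[\cite{CG98}]
An index $j$ is \emph{forbidden} in $G$ if $B(H)$ is false for every $H\ge G$
with $H[j]=G[j]$. The predicate $B$ is \emph{lattice-linear} if every $G$ at
which $B$ is false has a forbidden index.
\end{definition}

We recall two standard facts with their proofs. An index forbidden for one
conjunct is forbidden for the conjunction, so lattice-linearity survives the
addition of any lattice-linear side condition. Also, $B$ is lattice-linear
whenever its solutions are closed under meet. Indeed, suppose that $B(G)$ is
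false. If no solution lies above $G$, every index is forbidden. Otherwise there
is a least solution $H$ above $G$, and any $j$ with $H[j]>G[j]$ is forbidden.

\section{A Parallel Algorithm for Constrained Stable Matching}

We use the model of \cite{Garg22} with fewer assumptions.

\begin{definition}[Proposal system]
Each of $n$ men has a nonempty finite list of \emph{proposals}. Each proposal is
addressed to one of $n$ women, and a list may address the same woman several
times. The list of man $i$ is followed by an \emph{end marker} $\top_i$.
Proposals and end markers are called \emph{entries}, and $e^+$ is the entry
after the proposal $e$. Each woman has a partial order $\succeq$ on the
proposals addressed to her, in which larger means better. Finally, there is an
arbitrary set of \emph{external constraints} $x\to_p f$, where $x$ is an entry
and $f$ is a proposal.
\end{definition}

Let $E$ be the set of proposals. A \emph{global state} $G\subseteq E$ consists of
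a possibly empty prefix of each list. It never contains an end marker. We write
$G[i]$ for the length of the prefix of man $i$, so the order on states is
inclusion. The \emph{frontier} of $G$ is the set of $e\in G$ with $e^+\notin G$.

\begin{definition}[Feasibility]
A global state $G$ is \emph{feasible} if
\begin{enumerate}
\item[(F1)] every man has a proposal in $G$;
\item[(F2)] $x\to_p f$ and $f\in G$ imply $x\in G$;
\item[(F3)] $e\succeq f$ whenever $e$ is on the frontier, $f\in G$, and both are
addressed to the same woman.
\end{enumerate}
\end{definition}

By (F3) and antisymmetry, the $n$ frontier proposals of a feasible state go to
different women. Hence \emph{the frontier of a feasible state is a perfect
matching}.

The constrained stable marriage problem is the case in which each man lists
every woman once, in order of preference, and each woman's order is total. For a
perfect matching on the frontier, a violation of (F3) is then exactly a blocking
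pair: the man who made $f$ has gone past a woman who prefers him to her partner.
So the feasible states are exactly the constrained stable marriages.

Conditions (F1)--(F3) say, respectively, that $G$ obeys the following
\emph{rules}:
\begin{align*}
\text{true} &\;\Longrightarrow\; x\in G
  &&\text{for the first entry $x$ of each list;}\tag{R1}\\
f\in G &\;\Longrightarrow\; x\in G
  &&\text{for each constraint $x\to_p f$;}\tag{R2}\\
e,f\in G &\;\Longrightarrow\; e^+\in G
  &&\text{for $e,f$ to the same woman with $e\not\succeq f$.}\tag{R3}
\end{align*}
This gives the main theorem of \cite{Garg22}, for every proposal system.

\begin{theorem}\label{thm:main}
Every infeasible global state has a forbidden index.
\end{theorem}

\begin{proof}
An infeasible $G$ contains the premises of some rule and lacks its conclusion,
which lies on the list of some man $j$. Every $H\supseteq G$ with $H[j]=G[j]$
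also contains the premises and lacks the conclusion.
\end{proof}

The proof names the forbidden index, and so gives the algorithm in
Fig.~\ref{fig:par}. The threads do not synchronize. A thread may read old values
of the other components of $G$, provided that it keeps running and eventually
sees their current values.

\begin{figure}[ht]
\hrule
\begin{tabbing}
xx\=xx\=\kill
Thread $j$, with $G[j]=0$ initially:\\
\>\textbf{forbidden}: some rule has its premises in $G$ and its conclusion on
list $j$ but not in $G$;\\
\>\textbf{advance}: \textbf{if} the next entry is $\top_j$ \textbf{then}
announce failure \textbf{else} $G[j]:=G[j]+1$.
\end{tabbing}
\hrule
\caption{The parallel algorithm.}\label{fig:par}
\end{figure}

One lemma proves both this algorithm and the distributed one correct. Call an
entry \emph{due} once it is the conclusion of a rule whose premises are all in
the current state. A \emph{run} starts from the empty state and has two
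properties.
\begin{enumerate}
\item[(i)] A man takes his next entry only if it, or a later entry of his list,
is due. Taking an end marker means announcing failure.
\item[(ii)] Unless failure is announced, every due entry is eventually taken.
\end{enumerate}

\begin{lemma}\label{lem:run}
A run ends in the least feasible state if a feasible state exists, and announces
failure otherwise.
\end{lemma}

\begin{proof}
Let $H$ be feasible. As long as $G\subseteq H$, every due entry is in $H$,
because $H$ obeys the rules. By (i), the next entry taken is in $H$ too. Thus
$G\subseteq H$ throughout, and failure is not announced. On the other hand, a run
without failure stops changing after at most $|E|$ steps. By (ii), its final
state obeys every rule and is therefore feasible.
\end{proof}

Since $G$ only grows, premises seen in an old value of $G$ still hold. Hence
every execution of Fig.~\ref{fig:par} is a run. In particular, it finds the
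man-optimal constrained stable marriage whenever one exists.

For the sublattice results we also need joins. The next theorem extends the
lattice theorem attributed to Conway \cite{Knuth97}.

\begin{theorem}\label{thm:lattice}
If $G$ and $H$ are feasible, then so are $G\cap H$ and $G\cup H$.
\end{theorem}

\begin{proof}
Intersection preserves every rule, and union preserves (F1) and (F2). It remains
to check (F3) for $G\cup H$. Man by man, the frontiers of $G\cap H$ and $G\cup H$
together form the same multiset as the frontiers of $G$ and $H$. Fix a woman, and
let $g$ and $h$ be her frontier proposals in $G$ and $H$. She has exactly one
frontier proposal in the feasible state $G\cap H$; by symmetry, let it be $h$.
Then $g$ is her only frontier proposal in $G\cup H$. Since $h\in G$, we have
$g\succeq h$. So $g$ is at least as good as all her proposals in $H$, as well as
those in $G$.
\end{proof}

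\section{A Distributed Algorithm for Constrained Stable Matching}

Now every man and every woman is a process. A man knows his list and the
prerequisites of his proposals. A woman knows her order. Processes do not crash,
and messages arrive after arbitrary finite delays, in any order.

In Fig.~\ref{fig:dist}, the environment applies (R1), the men apply (R2), and the
women apply (R3). The message $\mathit{advance}(x)$ says that $x$ is due. It
replaces the three kinds of message that a man receives in \cite{Garg22}. A woman
refers to $e^+$ as ``the entry after $e$'', so she need not know any man's list.

\begin{figure}[ht]
\hrule
\begin{tabbing}
xx\=xx\=xx\=\kill
\textbf{Environment}: send $\mathit{advance}(x)$ to each man, where $x$ is his
first entry.\\[4pt]
\textbf{Man} $i$, with $G[i]=0$ initially, on receiving $\mathit{advance}(x)$:\\
\>\textbf{while} he has not taken $x$\\
\>\>let $f$ be his next entry; \textbf{if} $f=\top_i$ \textbf{then} announce
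failure and stop;\\
\>\>$G[i]:=G[i]+1$; send $\mathit{propose}(f)$ to the woman addressed by $f$;\\
\>\>for each constraint $y\to_p f$, send $\mathit{advance}(y)$ to the owner of
$y$.\\[4pt]
\textbf{Woman}, on receiving $\mathit{propose}(f)$:\\
\>store $f$;\\
\>for each unmarked stored $e$ such that $e\not\succeq g$ for some stored $g$\\
\>\>mark $e$; send $\mathit{advance}(e^+)$ to the owner of $e$.
\end{tabbing}
\hrule
\caption{The distributed algorithm.}\label{fig:dist}
\end{figure}

\begin{theorem}\label{thm:dist}
For a proposal system with $c$ external constraints, the algorithm in
Fig.~\ref{fig:dist} ends in the least feasible state if there is one, and
announces failure otherwise. It sends at most $n+2|E|+c$ messages, each naming
one entry.
\end{theorem}

\begin{proof}
The environment sends $n$ messages. Each proposal is sent at most once and marked
at most once, and each constraint causes at most one message. This gives the
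bound. Every $\mathit{advance}$ message names a due entry, so (i) holds. Once the
premises of a rule have been taken, the process that applies the rule learns of
them and sends the conclusion, unless it has already done so. So (ii) holds, and
Lemma~\ref{lem:run} applies.
\end{proof}

For constrained stable marriage, $|E|=n^2$ and a message has $O(\log n)$ bits. In
a successful execution the $n$ frontier proposals are never marked. If $m$ other
proposals are made, the count is therefore at most $2m+2n+c$. This is the bound
of \cite{Garg22}. It is $O(n^2)$ when $c=O(n^2)$, as is assumed there.

As in \cite{Garg22}, the environment can learn of success by the method of
Dijkstra and Scholten \cite{DS80}. That method applies when all processes other
than the initiator act only in response to messages. Using one acknowledgement
per message, it tells the initiator when all processes are idle and no message is
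in transit. A man who announces failure never declares himself idle, so success
is not reported in that case.

\section{Superstable Matching}\label{sec:super}

We now allow ties. Let $\mrank[i][w]$ be the rank that man $i$ gives to woman $w$,
and let $\wrank[w][i]$ be the rank that she gives to him. Smaller ranks are
better. A perfect matching $M$ is \emph{superstable} if there is no pair
$(j,w)\notin M$ with
\begin{equation}\label{eq:block}
\mrank[j][w]\le \mrank[j][M(j)]
\quad\text{and}\quad
\wrank[w][j]\le \wrank[w][M(w)].
\end{equation}
The \emph{regret vector} $R$ of $M$ is given by $R[i]=\mrank[i][M(i)]$. It lies in
the product $L$ of the men's chains of ranks. A \emph{regret constraint} has the
form $R[j]\ge l\Rightarrow R[i]\ge k$, where $l$ is a rank used by man $j$. The
side conditions listed in \cite{Garg22}, namely $R[j]\le R[i]$ and lower bounds
on $R$, are conjunctions of regret constraints.

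The following construction serves both this section and the next. The proposals
are triples $(i,w,t)$ of a man, a woman and a \emph{round}. Man $i$ lists his
proposals in increasing lexicographic order of
\[
(\mrank[i][w],\;t,\;w).
\]
Thus he goes through a tie once in each round, and then moves to his next tie.
The proposals of certain rounds are \emph{probes}. For each probe $e$ we add the
constraint $e^+\to_p e$, which says exactly that $e$ is not on the frontier.

For superstability there are two rounds, $0$ and $1$, and the proposals of round
$0$ are probes. Woman $w$ has $(i,w,t)\succ(j,w,s)$ if
$\wrank[w][i]<\wrank[w][j]$, or if $i=j$ and $t>s$.

\begin{lemma}\label{lem:super}
The frontier matchings of the feasible states are exactly the superstable
matchings.
\end{lemma}

\begin{proof}
A feasible state has a frontier of the form $\{(i,M(i),1):1\le i\le n\}$ for a
perfect matching $M$. Every state of this form satisfies (F1) and (F2). Because
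of round $0$, it contains a proposal from $j$ to $w$ exactly when
$\mrank[j][w]\le\mrank[j][M(j)]$. So (F3) says that $w$ strictly prefers $M(w)$ to
every such $j\ne M(w)$. This is the definition of superstability.
\end{proof}

\begin{theorem}\label{thm:super}
Given complete lists with ties and $c\ge0$ regret constraints, the regret vectors
of the superstable matchings that satisfy the constraints form a possibly empty
sublattice of $L$. In particular, membership in this set is lattice-linear. Both
algorithms find such a matching with the least regret vector, or report that none
exists. The distributed one sends $O(n^2+c)$ messages of $O(\log n)$ bits.
\end{theorem}

\begin{proof}
The regret of man $i$ is at least $k$ exactly when $G$ contains his first entry
of rank at least $k$, where $\top_i$ has infinite rank. So each regret constraint
is one external constraint. With these added, Lemma~\ref{lem:super} shows that the
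vectors in question are the regret vectors of the feasible states. The regret of
man $i$ is a nondecreasing function of $G[i]$, so passing to regret vectors
preserves order, meets and joins. Now apply Theorem~\ref{thm:lattice},
Lemma~\ref{lem:run} and Theorem~\ref{thm:dist}, with $|E|=2n^2$ and at most
$|E|+c$ external constraints.
\end{proof}

\section{Strongly Stable Matching}\label{sec:strong}

A perfect matching $M$ is \emph{strongly stable} if no pair satisfies
\eqref{eq:block} with at least one of the two inequalities strict.

We use the same construction with rounds $0,1,\dots,n+1$. The proposals of rounds
$0$ and $n+1$ are probes. Woman $w$ orders her proposals $(i,w,t)$ totally,
preferring the lexicographically smaller value of
\[
(\wrank[w][i],\;-t,\;i).
\]
Thus, among men whom she ranks equally, she prefers a later round.

\begin{lemma}\label{lem:sound}
The frontier matching $M$ of a feasible state $G$ is strongly stable.
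\end{lemma}

\begin{proof}
All frontier proposals have rounds between $1$ and $n$. If man $j$ weakly prefers
$w$ to $M(j)$, then $(j,w,0)\in G$, so by (F3) she weakly prefers $M(w)$ to $j$.
If he strictly prefers $w$, then $(j,w,n+1)\in G$, so by (F3) she strictly prefers
$M(w)$ to $j$.
\end{proof}

\begin{lemma}\label{lem:complete}
For every strongly stable matching $M$, some feasible state has the same regret
vector as $M$.
\end{lemma}

\begin{proof}
Call a pair $(j,w)$ \emph{tight} if both inequalities in \eqref{eq:block} are
equalities. The pairs of $M$ are tight. Call a proposal \emph{eligible} if its pair
is tight and its round is between $1$ and $n$.

Run deferred acceptance on the eligible proposals. That is, while some man is not
held and has an eligible proposal left, he makes the next one, and its recipient
holds only the best proposal she has received so far. At the end, the held
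proposals form a matching, and a man who is not held has made all his eligible
proposals.

We claim that every man is held. Suppose that $u$ is not. Let $a_t$ be the number
of held proposals of round at least $t$, so that $a_{n+1}=0$. Let $1\le t\le n$. If
$i$ is $u$ or one of the $a_{t+1}$ men held in rounds after $t$, then $i$ has made
the proposal $(i,M(i),t)$. A woman ranks all her tight partners equally, so $M(i)$
holds a proposal of round at least $t$. These women are distinct, and hence
\[
a_t\ge a_{t+1}+1 .
\]
It follows that $a_1\ge n$, which contradicts the choice of $u$.

Let $G$ be the global state whose frontier consists of the held proposals. These
are eligible, so $G$ satisfies (F1) and (F2), and everybody has a partner of the
same rank as in $M$. To check (F3), take $f=(j,w,s)\in G$, and let $e$ be the
proposal held by $w$. Since $f\in G$, man $j$ weakly prefers $w$ to $M(j)$. If
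$(j,w)$ is not tight, then $w$ strictly prefers $M(w)$ to $j$ by strong stability,
so $e\succ f$. If $(j,w)$ is tight, then $f$ lies in the same tie as the held
proposal of $j$ and does not come after it. So either $s=0$, and $e\succ f$ because
$e$ has a later round, or $f$ was made during deferred acceptance, and
$e\succeq f$.
\end{proof}

\begin{theorem}\label{thm:strong}
Theorem~\ref{thm:super} holds for strongly stable matchings, with $O(n^3+c)$ in
place of $O(n^2+c)$.
\end{theorem}

\begin{proof}
In the proof of Theorem~\ref{thm:super}, use Lemmas~\ref{lem:sound}
and~\ref{lem:complete} in place of Lemma~\ref{lem:super}. Now $|E|=n^2(n+2)$.
\end{proof}

For an example, let $n=2$, let man $2$ prefer $w_1$ to $w_2$, and let everybody else
be indifferent. After the probes of round $0$, both men propose to $w_1$ in round
$1$, and she keeps man $1$. Man $2$ returns in round $2$ and displaces him. Man $1$
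then proposes to $w_2$, and the run ends in the only strongly stable matching.

Since her order is total, a woman needs to store only her best proposal.
Processing the messages from a queue therefore finds a man-optimal strongly stable
matching, or shows that there is none, in $O(n^3)$ sequential time. For complete
lists, this equals the bound of Kavitha, Mehlhorn, Michail and Paluch
\cite{KMMP07}.

\section{Conclusions and Future Work}

For complete lists, constrained stable, superstable and strongly stable marriage
are all described by the rules (R1)--(R3). Lattice-linearity, the sublattice
property and the correctness of the two algorithms are each proved once.

The reduction for strong stability preserves every regret vector, but it need not
preserve every matching with that vector. This is why we state constraints on
regrets when there are ties. It remains to be seen whether constraints on
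individual pairs can be handled as simply, and whether strong stability can be
decided with fewer messages.

\end{document}
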